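# On the Steady-State Error of Adaptive Networks Beyond First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed evaluated the steady-state mean-square error (MSE) of consensus and diffusion networks to first order in the step-size $\mu$. Their theorem requires four moments of the gradient noise and leaves a remainder that is at best $O(\mu^{3/2})$. We lower the moment requirement and raise the accuracy, with no additional smoothness of the mean update directions. First, their conclusion holds with moments of order $5/2$, and this order cannot be lowered. Second, for i.i.d. data and mean-square Lipschitz updates, we identify two explicit correction terms. With them, the remainder is $o(\mu^{3/2})$ under finite variance alone, and $O(\mu^2)$ under three moments. Third, in the same setting and under finite variance alone, the MSE of every agent is within $O(\mu^2)$ of the centralized MSE. Examples show that all the exponents are optimal.

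## I. INTRODUCTION

In a two-part study, Chen and Sayed analyzed a family of distributed strategies run with constant step-sizes. Part I [2] located the limit point and established mean-square stability. The main theorem of Part II [1] expressed the steady-state MSE of each agent through a Lyapunov equation, up to a higher-order remainder. That theorem raises three questions: (a) how many noise moments does it need? (b) what does its remainder consist of? (c) how much of the remainder is caused by the network?

The table summarizes our answers. Here $\kappa$ is the Hölder exponent of the noise covariance at the limit point.

| Result | Noise moments | MSE is compared with | Order of the error |
|---|---|---|---|
| [1, Thm. 1] | $4$ | first-order formula | $\mu^{\min(3/2,\,1+\kappa/2)}$ |
| Theorem 1 | $q\ge2$ | first-order formula | $\mu^{\min(3/2,\,1+\kappa/2,\,q-1)}$ |
| Theorem 2 | $q\in[2,3]$ | corrected formula | $\mu^{(1+q)/2}$ |
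| Theorem 3 | $2$ | centralized MSE | $\mu^2$ |

Theorem 1 uses the general noise model of [1] and contains its main theorem. Theorems 2 and 3 add a standard assumption on the data stream. Some such assumption is unavoidable, because in the model of [1] the MSE can oscillate forever with amplitude of order $\mu^{3/2}$ (Example 2).

Theorem 2 is the central result. One of its corrections is a Gaussian average that reflects the costs and the noise near the limit point. The other accounts for rare large noise samples, which throw the whole network far from that point. It depends on the global shape of the costs and can have any order strictly between $\mu$ and $\mu^2$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|x\|_\Sigma^2=x^T\Sigma x$, and $\|x\|_{L^2}=(\mathbb E|x|^2)^{1/2}$. The network, the step-size ratios, the update functions, the noise model and $\Sigma\succeq0$ are fixed, and $\mu$ is sufficiently small. Positive constants $C,c$ may depend on these data, but not on $\mu$ or on the time $i$. For a time-dependent quantity, $a_i=O(b(\mu))$ means
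$$\limsup_{i\to\infty}|a_i|\le C\,b(\mu),$$
and $o(\cdot)$ is read in the same way. Each MSE formula therefore controls both the limit superior and the limit inferior.

## II. FAMILY OF DISTRIBUTED STRATEGIES

### A. Consensus and Diffusion

Each of $N$ agents updates a vector $w_{k,i}\in\mathbb R^M$, from a square-integrable initial value, by
$$
\begin{aligned}
\phi_{k,i-1}&=\textstyle\sum_l a_{1,lk}\,w_{l,i-1},\\
\psi_{k,i}&=\textstyle\sum_l a_{0,lk}\,\phi_{l,i-1}-\mu_k\,\hat s_{k,i}(\phi_{k,i-1}),\\
w_{k,i}&=\textstyle\sum_l a_{2,lk}\,\psi_{l,i}.
\end{aligned}\tag{1}
$$
The matrices $A_1,A_0,A_2$ are nonnegative, and their columns sum to one. Consensus and both forms of diffusion are obtained by setting two of them to the identity. The random direction $\hat s_{k,i}$ has conditional mean $s_k$, which need not be a gradient.

Let $A=A_1A_0A_2$, and let $A\theta=\theta$ with $\mathbf 1^T\theta=1$. Put
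$$\mu=\max_k\mu_k,\qquad p=\mathrm{diag}\{\mu_k/\mu\}\,A_2\theta .$$
The limit point $w^o$ is the zero of $\sum_kp_ks_k$. With $H_k$ the Jacobian of $s_k$ at $w^o$, define
$$f(x)=\sum_kp_ks_k(w^o+x),\qquad H=\sum_kp_kH_k,\qquad r(x)=f(x)-Hx .$$
We study $\mathrm{MSE}_{k,i}=\mathbb E\|w_{k,i}-w^o\|_\Sigma^2$.

### B. Review of the Main Result of Chen and Sayed

Let $\mathcal R_v$ be the limiting noise covariance at $w^o$, and put $R_o=(p^T\otimes I)\mathcal R_v(p\otimes I)$. Let $X$ and $P$ solve
$$H^TX+XH=\Sigma,\qquad HP+PH^T=R_o .\tag{2}$$
Under Assumptions 1–6 below, and a conditional fourth-moment bound $C(1+|w|^4)$ on the noise of each agent at $w$, Theorem 1 of [1] states that
$$\mathrm{MSE}_{k,i}=\mu\,\mathrm{Tr}(XR_o)+O\big(\mu^{\min(3/2,\,1+\kappa/2)}\big).\tag{3}$$

### C. Relation to Prior Work

The first-order theory for networks is developed further in [3]. Versini, Mangold and Dieuleveut [4] obtain first-order expansions of the stationary bias and variance of decentralized stochastic gradient descent. They assume symmetric weights and four times differentiable, strongly convex local costs.

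For a single agent, Dieuleveut, Durmus and Bach [5] obtain expansions in integer powers of $\mu$, using more derivatives and more moments than we do. Zhang, Huo, Chen and Xie [6] prove that the rescaled stationary law converges in the Wasserstein distance $W_2$. Wang et al. [7] prove a Gaussian approximation in $W_1$ at rate $\sqrt\mu\log(1/\mu)$, for additive noise with three moments. Zhang and Xie [8] obtain the optimal rate $\sqrt\mu$ in $W_2$, which determines the MSE up to $O(\mu^{3/2})$. See also [9] on the moment accuracy of Gaussian approximations. The works [7], [8] cover Markovian data, which we do not treat.

The leading term of (3) is thus well understood, and our contribution concerns what follows it. To our knowledge, the threshold $5/2$ and the corrected formula are new even for $N=1$. The works [10], [11] on heavy tails in networks address different questions, namely tail indices and convergence rates.

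Several of our tools come from earlier work. The centroid decomposition is from [1], [2]. Freezing the noise at the limit point is used in [8]. Separating small from large jumps is standard for small-noise Lévy systems [12], and fractional corrections to the central limit theorem appear in [13]. Lemma 5 is a weighted variant of Raič's logarithm-free bound [14], which we prove by a smoothing argument of the type used by Götze [15].

## III. MODELING ASSUMPTIONS

Assumptions 1–6 are those of [1]. The iterates are adapted to a filtration $\{\mathcal F_i\}$, and $v_{k,i}=\hat s_{k,i}-s_k$ is the gradient noise.

**Assumption 1 (Network).** The matrix $A$ is primitive.

**Assumption 2 (Randomness).** For every $\mathcal F_{i-1}$-measurable $w$,
$$\mathbb E[v_{k,i}(w)\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[|v_{k,i}(w)|^2\mid\mathcal F_{i-1}]\le C(1+|w|^2).$$

**Assumption 3 (Lipschitz updates).** Each $s_k$ is globally Lipschitz.

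**Assumption 4 (Strong monotonicity).** For some $\lambda_L>0$ and all $x,y$,
$$(x-y)^T\sum_kp_k\,[s_k(x)-s_k(y)]\ge\lambda_L|x-y|^2 .$$

**Assumption 5 (Jacobian at the limit point).** Each $s_k$ is differentiable near $w^o$, and $|\nabla s_k(w^o+x)-H_k|\le C|x|$ for small $x$.

**Assumption 6 (Noise covariance).** For $x=\mathrm{col}\{x_k\}$, let $\mathcal R_{v,i}(x)$ be the covariance of $\mathrm{col}\{v_{k,i}(x_k)\}$ given $\mathcal F_{i-1}$. Almost surely, $\mathcal R_{v,i}(\mathbf 1\otimes w^o)$ tends to a deterministic matrix $\mathcal R_v$. Moreover, for some $\kappa\in(0,4]$, all $i$, and all $x$ in a fixed neighborhood of zero,
$$|\mathcal R_{v,i}(\mathbf 1\otimes w^o+x)-\mathcal R_{v,i}(\mathbf 1\otimes w^o)|\le C|x|^\kappa .$$

Theorems 2 and 3 use one more condition, which involves only second moments.

**Assumption S (Streaming data).** The updates have the form $\hat s_{k,i}(w)=F_k(w,\omega_i)$ with $F_k$ measurable. The data $\omega_i$ are i.i.d. and independent of $\mathcal F_0$, and $\mathcal F_i$ is generated by $\mathcal F_0,\omega_1,\dots,\omega_i$. For all deterministic $x,y$,
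$$\mathbb E|v_{k,i}(x)-v_{k,i}(y)|^2\le C|x-y|^2 .$$

The data may be dependent across agents. The inequality holds for additive noise, and for least-mean-squares or logistic updates whose regressors have four moments. Under Assumption S we write
$$\zeta_i(x)=\sum_kp_kv_{k,i}(w^o+x),\qquad \zeta=\zeta_1(0),\qquad R(x)=\mathbb E[\zeta_1(x)\zeta_1(x)^T].$$
Then $R(0)=R_o$, which may be singular. The Cauchy–Schwarz inequality gives
$$|R(x)-R(y)|\le C|x-y|\,(1+|x|+|y|),\tag{4}$$
and in the same way Assumption 6 holds with $\kappa=1$.

## IV. PERFORMANCE OF THE MULTI-AGENT STRATEGY

### A. Main Results

**Theorem 1 (Moments needed for the first-order formula).** *Let Assumptions 1–6 hold. Suppose there are $q\ge2$ and $r_0>0$ such that, for all $i$ and all $\mathcal F_{i-1}$-measurable $x$ with $|x-\mathbf 1\otimes w^o|\le r_0$,*
$$\mathbb E\Big[\big|\textstyle\sum_kp_kv_{k,i}(x_k)\big|^q\,\Big|\,\mathcal F_{i-1}\Big]\le C.\tag{5}$$
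*Then every agent satisfies*
$$\mathrm{MSE}_{k,i}=\mu\,\mathrm{Tr}(XR_o)+O\big(\mu^{\min(3/2,\,1+\kappa/2,\,q-1)}\big).\tag{6}$$
*In particular, (3) holds when $q\ge5/2$. The exponent in (6) cannot be increased for any pair $(\kappa,q)$.*

*Proof.* See Appendix B for (6), and Examples 1–3 for optimality. ∎

We now define the two corrections. Let $Z\sim\mathcal N(0,P)$, let $\Phi_t$ be the flow of $\dot x=-f(x)$, and put
$$U(x)=\int_0^\infty\|\Phi_t(x)\|_\Sigma^2\,dt-x^TXx .$$
The integral is the total squared error incurred while returning from a displacement $x$. The term $x^TXx$ is the same quantity for the linearized flow. The function $U$ is continuous, and Appendix C shows that
$$|U(x)|\le C\min(|x|^3,|x|^2).\tag{7}$$
Define
$$\Delta_{\rm loc}=\mathbb E\Big[\mu\,\mathrm{Tr}\big(X[R(\sqrt\mu Z)-R_o]\big)-2\sqrt\mu\,Z^TX\,r(\sqrt\mu Z)\Big],\tag{8}$$
$$\Delta_{\rm jump}=\mu^{-1}\,\mathbb E\,U(-\mu\zeta).\tag{9}$$
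Neither expression involves the law of the iterates. Both depend on the network only through $p$.

**Theorem 2 (Steady-state performance beyond first order).** *Let Assumptions 1–5 and S hold, and let $\mathbb E|\zeta|^q<\infty$ for some $q\in[2,3]$. Then every agent satisfies*
$$\mathrm{MSE}_{k,i}=\mu\,\mathrm{Tr}(XR_o)+\Delta_{\rm loc}+\Delta_{\rm jump}+O\big(\mu^{(1+q)/2}\big).\tag{10}$$
*For $q<3$, the $O$ can be replaced by $o$. Thus the remainder is $o(\mu^{3/2})$ with no moment condition beyond Assumption 2, and it is $O(\mu^2)$ with three moments. The exponent $(1+q)/2$ cannot be increased.*

*Proof.* The details are in Appendices A, C and E. The argument has four steps.

1. Mixed moments of the centroid and the disagreement between agents are $O(\mu^2)$. This reduces the MSE to the expectation of one function of the centroid.
2. We split the noise samples at the level $\mu^{-1/2}$. Up to $O(\mu)$ in $L^2$, the centroid is the linear response to the small samples plus the sum of the separate nonlinear responses to the large ones.
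3. These responses interact only through products of distinct, independent samples. Two moments therefore suffice to control the interactions.
4. The small samples produce (8), and the large samples produce (9).

Optimality follows from Examples 4 and 5. ∎

### B. Useful Special Cases

One always has $\Delta_{\rm loc}=O(\mu^{3/2})$, and (7) gives $\Delta_{\rm jump}=O(\mu^{q-1})$. Both corollaries below are in the setting of Theorem 2.

**Corollary 1 (Regularity at one point).** *Suppose that, for small $x$,*
$$|r(x)-r(-x)|\le C|x|^3,\qquad |R(x)+R(-x)-2R_o|\le C|x|^2 .$$
*This holds if $f$ is $C^3$ and $R$ is $C^2$ near zero. Then $\Delta_{\rm loc}=O(\mu^2)$. If also $\mathbb E|\zeta|^3<\infty$, then $\mathrm{MSE}_{k,i}=\mu\,\mathrm{Tr}(XR_o)+O(\mu^2)$.*

*Proof.* The two bounds extend to all $x$, because $r$ grows at most linearly and $R$ at most quadratically. Average (8) over $Z$ and $-Z$. ∎

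**Corollary 2 (Power-law noise).** *Let $2<\alpha<3$, and let $\nu$ be a measure on $\mathbb R^M\setminus\{0\}$ that is finite away from zero. Suppose that $t^\alpha\,\mathbb E g(-\zeta/t)\to\int g\,d\nu$ as $t\to\infty$, for every bounded continuous $g$ vanishing near zero. Then*
$$\mathrm{MSE}_{k,i}=\mu\,\mathrm{Tr}(XR_o)+\Delta_{\rm loc}+\mu^{\alpha-1}\int U\,d\nu+o(\mu^{\alpha-1}).\tag{11}$$

*Proof.* The hypothesis gives $\mathbb P(|\zeta|>t)\le Ct^{-\alpha}$. Hence Theorem 2 applies with some $q<\alpha$ for which $(1+q)/2>\alpha-1$.

The measures $\nu_\mu=\mu^{-\alpha}\,\mathbb P(-\mu\zeta\in\cdot)$ and $\nu$ give mass at most $Ct^{-\alpha}$ to $\{|x|>t\}$. By (7), the integral of $|U|$ over $\{|x|<\epsilon\}\cup\{|x|>1/\epsilon\}$ against any of them is at most $C(\epsilon^{3-\alpha}+\epsilon^{\alpha-2})$. A continuous cutoff now gives
$$\mu^{1-\alpha}\Delta_{\rm jump}=\int U\,d\nu_\mu\to\int U\,d\nu .\qquad∎$$

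## V. COMPARISON WITH THE CENTRALIZED SOLUTION

The centralized strategy considered in [1] is
$$w_{{\rm cent},i}=w_{{\rm cent},i-1}-\mu\sum_kp_k\,\hat s_{k,i}(w_{{\rm cent},i-1}),$$
started from a square-integrable $\mathcal F_0$-measurable value. In [1], its MSE is matched with that of the network up to the remainder in (3). The actual gap is smaller, and its order does not depend on the tails of the noise.

**Theorem 3 (Gap to the centralized performance).** *Under Assumptions 1–5 and S, every agent satisfies*
$$\mathrm{MSE}_{k,i}-\mathbb E\|w_{{\rm cent},i}-w^o\|_\Sigma^2=O(\mu^2).$$
*The order $\mu^2$ is optimal.*

*Proof.* See Appendix D and Example 5. ∎

## VI. BENEFITS OF COOPERATION AND LIMITS OF ACCURACY

### A. Benefits of Cooperation

By Theorem 3, two networks with the same updates, the same $\mu$ and the same $p$ have the same MSE up to $O(\mu^2)$, at every agent. This remains true when the first-order formula itself is far less accurate.

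Cooperation also suppresses the effect of large samples. Suppose the agents have equal step-sizes and the same $s_k$, so that $\sum_kp_k=1$. Suppose their noises at $w^o$ are i.i.d. across agents and satisfy the hypothesis of Corollary 2. Tail measures of independent summands add [16]. The first and third terms of (11) are therefore the single-agent values multiplied by $\sum_kp_k^2$ and $\sum_kp_k^\alpha$. Uniform weights reduce the first by the factor $N$, and the third by the larger factor $N^{\alpha-1}$.

### B. Optimality of the Exponents

All examples have $M=1$, $\Sigma=H=1$, $X=1/2$, $w^o=0$ and zero initial values. Examples 1–4 are stated for one agent. They can be placed on any network by giving all agents the same step-size and the same data.

**Example 1 (The exponent $3/2$).** Let $f(x)=x+x\min(|x|,1)$, with additive standard Gaussian noise. Then $P=1/2$ and $\mathbb E|Z|^3=\pi^{-1/2}$. Theorem 2 gives
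$$\mathrm{MSE}_{1,i}=\mu/2-\mu^{3/2}/\sqrt\pi+O(\mu^2).$$

**Example 2 (The exponent $1+\kappa/2$).** Let $\kappa\le1$ and $f(x)=x$. Take the noise $(1+\min(|x|,1)^\kappa)^{1/2}\epsilon_i$, with independent symmetric signs $\epsilon_i$. Then
$$\mathbb Ew_i^2=(1-\mu)^2\,\mathbb Ew_{i-1}^2+\mu^2\big(1+\mathbb E\min(|w_{i-1}|,1)^\kappa\big),$$
so $\liminf_i\mathbb Ew_i^2\ge\mu/2$. The iterate is a weighted sum of bounded martingale differences, which gives $\mathbb Ew_i^4\le C\mu^2$. By the Paley–Zygmund inequality, $\mathbb P(w_i^2\ge\mu/8)\ge c$ for large $i$. Therefore
$$\liminf_i\mathbb Ew_i^2\ge\frac{\mu}{2-\mu}\,(1+c\mu^{\kappa/2}).$$

Now switch the state-dependent factor on and off over longer and longer intervals. All assumptions of [1] still hold, but the limit superior and the limit inferior differ by at least $c\mu^{1+\kappa/2}$.

**Example 3 (The exponent $q-1$).** Let $f(x)=x+\mathrm{sgn}(x)\max(|x|-1,0)$. Take additive symmetric noise with $\mathbb P(|\zeta|>t)=t^{-\alpha}$ for $t\ge1$, where $2<\alpha<3$. Here
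$$U(x)=\int_0^{|x|}\Big(\frac{u^2}{f(u)}-u\Big)du .$$
Corollaries 1 and 2 give
$$\mathrm{MSE}_{1,i}=\frac{\alpha\,\mu}{2(\alpha-2)}-\mu^{\alpha-1}\int_1^\infty\frac{(u-1)\,u^{1-\alpha}}{2u-1}\,du+o(\mu^{\alpha-1}).$$
Taking $\alpha$ just above $q$ shows that $q-1$ cannot be increased. In particular, (3) can fail for every $q<5/2$, even when the cost is exactly quadratic near its minimizer.

**Example 4 (The exponent $(1+q)/2$).** Let $f(x)=x$, and take the noise $(1+\min(|x|,1))^{1/2}\tau_i^{1/2}g_i$. The $g_i$ are standard Gaussian, $\mathbb P(\tau_i>t)=t^{-\alpha/2}$ for $t\ge1$ with $2<\alpha<3$, and all these variables are independent. Then $\Delta_{\rm jump}=0$.

Put $W=\sum_{m\ge0}(1-\mu)^{2m}\tau_m$. By Lemma 2 of Appendix A, removing the state-dependent factor changes the iterate by $O(\mu)$ in $L^2$. The resulting iterate is Gaussian given the $\tau_i$. Lemma 4 and the bound $0\le|x|-\min(|x|,1)\le x^2$ then give
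$$\mathrm{MSE}_{1,i}=\tfrac12\mu R_o\big(1+\mu\sqrt{2/\pi}\;\mathbb E\sqrt W\big)+O(\mu^2).$$
Since $\mathbb EW=R_o/(2\mu-\mu^2)$, the explicit terms of (10) equal the same expression with $\sqrt{\mathbb EW}$ in place of $\mathbb E\sqrt W$. Moreover,
$$\sqrt{\mathbb EW}-\mathbb E\sqrt W=\frac{\mathbb E(\sqrt W-\sqrt{\mathbb EW})^2}{2\sqrt{\mathbb EW}}\ge\tfrac12\sqrt{\mathbb EW}\;\mathbb P(W\ge4\,\mathbb EW).$$
The last event occurs if $\tau_m\ge C/\mu$ for some $m\le1/\mu$, which has probability at least $c\mu^{\alpha/2-1}$. The remainder in (10) therefore has magnitude at least $c\mu^{(1+\alpha)/2}$. Again take $\alpha$ just above $q$.

**Example 5 (The exponent $2$).** Take two agents with equal step-sizes, $A_1=A_0=I$, and
$$A_2=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix},\qquad \hat s_{k,i}(w)=w+(-1)^k+g_i,$$
where $0\le\lambda<1$ and the $g_i$ are i.i.d. standard Gaussian. The average of the two iterates follows the centralized recursion and has mean zero. Their half-difference is deterministic and obeys $u_i=\lambda[(1-\mu)u_{i-1}+\mu]$. In the limit, the MSE of each agent exceeds the centralized MSE by
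$$\Big(\frac{\lambda\mu}{1-\lambda+\lambda\mu}\Big)^2 .$$
The vector $p$ does not depend on $\lambda$. Hence no formula that depends on the network only through $p$ can have a remainder $o(\mu^2)$.

## VII. CONCLUSION

The theorem of Chen and Sayed needs noise moments of order $5/2$ rather than four. For streaming data, its remainder consists of a local Gaussian term, a global large-sample term, and a smaller error that is $O(\mu^2)$ under three moments. Once $p$ is fixed, the topology enters only at order $\mu^2$, and finite variance suffices for this. As in [1], the constants refer to a fixed network, and we make no claim about their growth with $N$.

## APPENDIX A: REDUCTION TO THE CENTROID

### A. Preliminaries

Assumptions 1–5 are in force in this appendix. After a translation we take $w^o=0$, here and in the later appendices. We repeatedly use the following fact: if finite numbers $a_i\ge0$ satisfy $a_i\le\varrho\,a_{i-1}+O(b)$ with $0\le\varrho<1$, then $a_i=O(b/(1-\varrho))$.

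Put
$$T(x)=x-\mu f(x),\qquad B=I-\mu H,\qquad \gamma=1-\mu\lambda_L/2,\qquad h(x)=\min(|x|^2,|x|).$$
By Assumptions 3 and 4, the squared Lipschitz constants of $T$ and $B$ are at most $1-2\mu\lambda_L+C\mu^2\le\gamma^2$. Also $T(0)=0$. The function $h$ is $2$-Lipschitz.

For all $a,b$,
$$|s_k(a)-s_k(b)-H_k(a-b)|\le C|a-b|\min(1,|a|+|b|).\tag{12}$$
This follows from Assumption 5 when both points are near zero, and from Assumption 3 otherwise. The same bound holds for $|r(a)-r(b)|$. In particular, $|r|\le Ch$.

Stack the iterates into $w_i$, and define the centroid and the disagreement by
$$x_i=(\theta^T\otimes I)w_i,\qquad e_i=w_i-\mathbf 1\otimes x_i .$$
Then $\phi_i=\mathbf 1\otimes x_i+(A_1^T\otimes I)e_i$. Write $s(\phi)=\mathrm{col}\{s_k(\phi_k)\}$ and $v_i=\mathrm{col}\{v_{k,i}(\phi_{k,i-1})\}$. Recursion (1) becomes
$$x_i=T(x_{i-1})-\mu z_{i-1}-\mu n_i,\qquad e_i=De_{i-1}-\mu K\,[s(\phi_{i-1})+v_i],\tag{13}$$
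where $K$ is a fixed matrix and
$$D=(A^T-\mathbf 1\theta^T)\otimes I,\qquad n_i=(p^T\otimes I)v_i,\qquad z_i=\sum_kp_k\,[s_k(\phi_{k,i})-s_k(x_i)].$$
We have $|z_i|\le C|e_i|$. Since $A$ is primitive, there are a norm $|\cdot|_*$ and a constant $\rho\in(0,1)$ with $|De|_*\le\rho|e|_*$.

### B. Second Moments

The first lemma is known from [2]. We include its short proof.

**Lemma 1.** *$\mathbb E|x_i|^2=O(\mu)$ and $\mathbb E|e_i|^2=O(\mu^2)$. Consequently, $\mathbb E|\phi_i|^2=O(\mu)$ and $\|x_i-x_{i-1}\|_{L^2}=O(\mu)$.*

*Proof.* Let $a_i=\mathbb E|x_i|^2$ and $b_i=\mathbb E|e_i|_*^2$. Convexity of the square, (13) and Assumption 2 give
$$a_i\le\gamma a_{i-1}+C\mu b_{i-1}+C\mu^2(1+a_{i-1}+b_{i-1}),$$
$$b_i\le\rho b_{i-1}+C\mu^2(1+a_{i-1}+b_{i-1}).$$
Adding them yields $a_i+b_i\le(1-c\mu)(a_{i-1}+b_{i-1})+C\mu^2$, so $a_i+b_i=O(\mu)$. The second inequality then gives $b_i=O(\mu^2)$. ∎

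**Lemma 2 (Comparison).** *Let $y_i=T(y_{i-1})-\mu u_{i-1}-\mu n_i'$, where all sequences are adapted and square-integrable and $\mathbb E[n_i'\mid\mathcal F_{i-1}]=0$. Suppose that*
$$\mathbb E|u_i|^2=O(\mu^2),\qquad \mathbb E|n_i-n_i'|^2\le C\,\mathbb E|x_{i-1}-y_{i-1}|^2+O(\mu).$$
*Then $\|x_i-y_i\|_{L^2}=O(\mu)$.*

*Proof.* For $d_i=x_i-y_i$,
$$
\begin{aligned}
\mathbb E|d_i|^2&\le\gamma\,\mathbb E|d_{i-1}|^2+\frac{\mu^2}{1-\gamma}\mathbb E|z_{i-1}-u_{i-1}|^2+\mu^2\,\mathbb E|n_i-n_i'|^2\\
&\le(1-c\mu)\,\mathbb E|d_{i-1}|^2+O(\mu^3).\qquad∎
\end{aligned}
$$

### C. Mixed Moments

The Cauchy–Schwarz inequality bounds the next three quantities only by $O(\mu^{3/2})$.

**Lemma 3.** *The quantities $\mathbb E[h(x_i)|e_i|]$, $\mathbb E[e_ix_i^T]$ and $\mathbb E[z_ix_i^T]$ are all $O(\mu^2)$.*

*Proof.* By Lemma 1, replacing $x_i$ by $x_{i-1}$ in either of the first two quantities costs $O(\mu^2)$. Conditioning on $\mathcal F_{i-1}$ in (13) then gives
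$$\mathbb E[h(x_i)|e_i|_*]\le\rho\,\mathbb E[h(x_{i-1})|e_{i-1}|_*]+C\mu\,\mathbb E[h(x_{i-1})(1+|\phi_{i-1}|)]+O(\mu^2).$$
Since $h(x)(1+|\phi|)\le|x|^2+|x||\phi|$, the middle term is $O(\mu^2)$. This proves the first claim.

Next,
$$|\mathbb Ex_i|\le\gamma|\mathbb Ex_{i-1}|+C\mu\,\mathbb E\big(|x_{i-1}|^2+|e_{i-1}|\big),$$
so $\mathbb Ex_i=O(\mu)$. Writing $s(\phi_i)=s(0)+[s(\phi_i)-s(0)]$, we get $\mathbb E[s(\phi_i)x_i^T]=O(\mu)$. Hence
$$\mathbb E[e_ix_i^T]=D\,\mathbb E[e_{i-1}x_{i-1}^T]+O(\mu^2),$$
which proves the second claim.

Finally, by (12), $z_i$ is a fixed linear function of $e_i$ plus a term of size at most $C|e_i|\min(1,|x_i|+|e_i|)$. The cases $|e|\le|x|$ and $|e|>|x|$ show that
$$|x||e|\min(1,|x|+|e|)\le2h(x)|e|+|e|^2 .$$
The third claim now follows from the first two and Lemma 1. ∎

### D. The Covariance Recursion

Define
$$G_0(x)=-x\,r(x)^T-r(x)\,x^T,\qquad \Pi_i=\mathbb E[x_ix_i^T],\qquad \Gamma_i=\mu\,\mathbb E[n_{i+1}n_{i+1}^T]+\mathbb EG_0(x_i).$$

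**Lemma 4.** *We have*
$$\mathrm{MSE}_{k,i}=\mathrm{Tr}(\Sigma\Pi_i)+O(\mu^2),\qquad \Pi_{i+1}=B\Pi_iB^T+\mu\Gamma_i+O(\mu^3).\tag{14}$$
*If $\Gamma_i=\Gamma+O(b)$, where $\Gamma=O(\mu)$ does not depend on $i$ and $b\ge\mu^2$, then $\mathrm{MSE}_{k,i}=\mathrm{Tr}(X\Gamma)+O(b)$.*

*Proof.* The first identity follows from $w_{k,i}=x_i+e_{k,i}$ and Lemmas 1 and 3. For the second, take second moments in
$$x_{i+1}=Bx_i-\mu[r(x_i)+z_i]-\mu n_{i+1}.$$
Cross terms with $n_{i+1}$ vanish, and $\mu\,\mathbb E[z_ix_i^T]=O(\mu^3)$. The other terms not displayed in (14) are at most $C\mu^2\,\mathbb E(|x_i|^2+|e_i|^2)=O(\mu^3)$.

Now let $H\Pi+\Pi H^T=\Gamma$. Then $\Pi=O(\mu)$, so $\Pi=B\Pi B^T+\mu\Gamma+O(\mu^3)$. Subtracting this from (14) gives $\Pi_i=\Pi+O(b)$. By (2), $\mathrm{Tr}(\Sigma\Pi)=\mathrm{Tr}(X\Gamma)$. ∎

## APPENDIX B: PROOF OF THEOREM 1

We may assume $q\le3$ and $\kappa\le2$, since lowering them to these values preserves both the hypotheses and the exponent. Assumptions 2 and 6 give, for all $\phi$,
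$$|\mathcal R_{v,i}(\phi)-\mathcal R_{v,i}(0)|\le C(|\phi|^\kappa+|\phi|^2).$$
Bounded convergence gives $\mathbb E\mathcal R_{v,i}(0)\to\mathcal R_v$. Lemma 1 and Jensen's inequality therefore yield
$$\mathbb E[n_in_i^T]=R_o+O(\mu^{\kappa/2}).\tag{15}$$

Let $V(y)=|y|^3/(1+|y|)$, so that $|G_0|\le CV$. The second derivative of $t^3/(1+t)$ is $2-2(1+t)^{-3}$. Thus $V$ is $C^2$, and
$$|\nabla V(y)|\le2|y|,\qquad |\nabla^2V(y)|\le6\min(1,|y|),\qquad V(T(y))\le\gamma^2V(y).$$

Put $n_i'=n_i\,1\{|\phi_{i-1}|\le r_0\}$, and let $y_i=T(y_{i-1})-\mu n_i'$ with $y_0=0$. By Assumption 2,
$$\mathbb E|n_i-n_i'|^2\le C\,\mathbb E|\phi_{i-1}|^2=O(\mu).$$
Lemma 2 gives $\|x_i-y_i\|_{L^2}=O(\mu)$. Consequently $\mathbb E|y_i|^2=O(\mu)$ and $\mathbb EV(x_i)=\mathbb EV(y_i)+O(\mu^{3/2})$.

Expand $V$ around $T(y_{i-1})$. The linear term has mean zero, so
$$\mathbb EV(y_i)\le\gamma^2\,\mathbb EV(y_{i-1})+C\mu^2\,\mathbb E\Big[|n_i'|^2\big(|y_{i-1}|+\min(1,\mu|n_i'|)\big)\Big].$$
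By (5) and $\min(1,t)\le t^{q-2}$, the last term is $O(\mu^{5/2}+\mu^q)$. Hence $\mathbb EG_0(x_i)=O(\mu^{3/2}+\mu^{q-1})$. Combine this with (15), and apply Lemma 4 with $\Gamma=\mu R_o$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $\delta=\sqrt\mu$ and
$$\ell=\mathbb E\big[|\zeta|^2\min(1,\delta|\zeta|)\big],\qquad \ell_2=\mathbb E\big[|\zeta|^2\min(1,\mu|\zeta|)^2\big],\qquad \varepsilon=\delta+\ell+\sqrt{\ell_2}.$$
Since $\min(1,t)\le t^{q-2}$, we have $\varepsilon=O(\delta^{q-2})$. For $q<3$, dominated convergence gives $\varepsilon=o(\delta^{q-2})$. In every case $\varepsilon\to0$. It suffices to prove (10) with remainder $O(\delta^3\varepsilon)$.

### A. The Function to Be Averaged

Assumption S gives $\|n_{i+1}-\zeta_{i+1}(x_i)\|_{L^2}\le C\|e_i\|_{L^2}=O(\mu)$. Therefore
$$\Gamma_i=\mu R_o+\mathbb EG(x_i)+O(\mu^2),\qquad G(x):=\mu[R(x)-R_o]+G_0(x).\tag{16}$$
We have $G(0)=0$. From (4), (12) and $|x|\le1+h(x)$,
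$$|G(a)-G(b)|\le C|a-b|\big(\mu+h(a)+h(b)\big)\le C|a-b|\big(\mu+h(b)+|a-b|\big).\tag{17}$$
We also need
$$|r(a+b)-r(a)-r(b)|\le C|a||b|,\tag{18}$$
$$|G(a+b)-G(a)-G(b)|\le C\big(\mu|b|+|a|^2|b|+|a||b|^2\big).\tag{19}$$
To obtain them, compare $a+b$ with the longer of $a,b$, and compare the shorter with zero. Then (12) gives (18). The first bound in (17) gives $C\min(|a|,|b|)(\mu+|a|^2+|b|^2)$, which implies (19).

### B. Splitting the Noise

The vectors $\xi_j=-\mu\zeta_j(0)$ are i.i.d. and centered. Write $\xi_j'=\xi_j\,1\{|\xi_j|\le\delta\}$ and $\xi_j''=\xi_j-\xi_j'$, and omit the index for a generic copy. By the definitions,
$$\mathbb E|\xi'|^3\le\mu^2\delta\ell,\quad \mathbb E|\xi''|^2\le\mu^2\ell,\quad |\mathbb E\xi'|\le\mathbb E|\xi''|\le\mu\delta\ell,\quad \mathbb Eh(\xi)^2=\mu^2\ell_2 .\tag{20}$$

Fix $i$. With $T^m$ denoting the $m$-fold composition, define for $1\le j\le i$
$$a_j=B^{i-j}\xi_j',\qquad b_j=T^{i-j}(\xi_j''),\qquad L=\sum_ja_j,\qquad S_i=L+\sum_jb_j .$$
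The pairs $(a_j,b_j)$ are independent, and $a_j=0$ whenever $b_j\ne0$. Also $|a_j|\le\gamma^{i-j}|\xi'_j|$ and $|b_j|\le\gamma^{i-j}|\xi''_j|$. Summing geometric series gives, uniformly in $i$,
$$
\begin{gathered}
\sum_j\big(|\mathbb Ea_j|+\mathbb E|b_j|\big)\le C\delta\ell,\qquad \sum_j\mathbb E|b_j|^2\le C\mu\ell,\\
\sum_j\mathbb E|a_j|^2\le C\mu,\qquad\sum_j\mathbb E|a_j|^3\le C\delta^3\ell,\qquad\sum_j\mathbb E|a_j|^4\le C\mu^2 .
\end{gathered}\tag{21}
$$
After centering and expanding the fourth power, these bounds show that every subsum of $L$ has fourth moment at most $C\mu^2$.

Let $Y=\sum_j|b_j|$ and $Q=\sum_{j\ne l}|b_j||b_l|$. We claim that
$$\mathbb EY^2\le C\mu,\qquad \mathbb EQ^2\le C\mu^2,\qquad \mathbb E[|L|^2Y^2]\le C\mu^2 .\tag{22}$$
Put $m_1=\sum_j\mathbb E|b_j|$ and $m_2=\sum_j\mathbb E|b_j|^2$. Independence gives $\mathbb EY^2\le m_2+m_1^2$. No index occurs more than twice in a term of $Q^2$, so
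$$\mathbb EQ^2\le2m_2^2+4m_2m_1^2+m_1^4 .$$
For the last bound, consider a term $\mathbb E[|L|^2|b_j||b_l|]$. Where the integrand is nonzero, $a_j=a_l=0$. We may thus replace $L$ by the subsum that omits $j$ and $l$, which is independent of $(b_j,b_l)$. Summing over $j,l$ gives $\mathbb E[|L|^2Y^2]\le C\mu\,\mathbb EY^2$. This proves (22).

### C. Approximating the Centroid by $S_i$

The definition of $S_i$ gives $S_0=0$ and
$$S_{i+1}=T(S_i)-\mu u_i+\xi_{i+1},\qquad u_i=\sum_jr(b_j)-r(S_i).$$
Adding the $b_j$ to $L$ one at a time and using (18), we find
$$|u_i|\le C\big(|L|^2+|L|Y+Q\big).$$
Hence $\mathbb E|u_i|^2\le C\mu^2$. Assumption S gives $\mathbb E|n_i-\zeta_i(0)|^2\le C\,\mathbb E|\phi_{i-1}|^2=O(\mu)$. By Lemma 2,
$$\|x_i-S_i\|_{L^2}=O(\mu).\tag{23}$$

We next bound $h(S_i)$. We have $h(a+b)\le4h(a)+4h(b)$, and
$$h\Big(\sum_jb_j\Big)\le\sum_j|b_j|\min(1,Y)\le\sum_jh(b_j)+Q .$$
Since $h(b_j)\le\gamma^{i-j}h(\xi_j)$, independence, (20) and (21) give
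$$\mathbb E\Big(\sum_jh(b_j)\Big)^2\le\sum_j\mathbb Eh(b_j)^2+m_2^2\le C(\mu\ell_2+\mu^2).$$
Thus $\|h(S_i)\|_{L^2}\le C\delta\varepsilon$. By (17), (23) and the Cauchy–Schwarz inequality,
$$\mathbb EG(x_i)=\mathbb EG(S_i)+O(\delta^3\varepsilon).\tag{24}$$

### D. Separating the Contributions

Apply (19) with $b=b_j$ and $a=L+\sum_{l<j}b_l$. Where $b_j\ne0$, the vector $a$ equals $a-a_j$. The latter is independent of $b_j$ and has second moment at most $C\mu$. Summing over $j$ and using (21),
$$\Big|\mathbb EG(S_i)-\mathbb EG(L)-\sum_j\mathbb EG(b_j)\Big|\le C(\mu m_1+\delta m_2)\le C\delta^3\ell .\tag{25}$$

### E. The Large Samples

By (4), replacing $G$ by $G_0$ in $\sum_j\mathbb EG(b_j)$ costs at most $C\mu(m_1+m_2)\le C\delta^3\ell$. One of $\xi',\xi''$ is zero, so
$$G_0(T^m\xi)=G_0(T^m\xi')+G_0(T^m\xi'').$$
Since $|G_0(x)|\le C|x|^3$, (20) gives $\sum_m\mathbb E|G_0(T^m\xi')|\le C\delta^3\ell$. Letting $i\to\infty$, we obtain
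$$\sum_j\mathbb EG(b_j)=\sum_{m\ge0}\mathbb EG_0(T^m\xi)+O(\delta^3\ell).$$

We now pass from $T^m$ to the flow. Assumption 4 gives $|\Phi_t(x)|\le e^{-\lambda_Lt}|x|$. The one-step error satisfies $|T(y)-\Phi_\mu(y)|\le C\mu^2|y|$, and $T$ is a $\gamma$-contraction. Hence, for $m\mu\le t\le(m+1)\mu$,
$$|T^m(x)-\Phi_t(x)|\le C\mu|x|,\qquad |T^m(x)|+|\Phi_t(x)|\le2\gamma^m|x| .$$
Together with $|G_0(a)-G_0(b)|\le C|a-b|(|a|+|b|)$, this yields
$$\Big|\mu\sum_{m\ge0}G_0(T^mx)-\int_0^\infty G_0(\Phi_t(x))\,dt\Big|\le C\mu|x|^2 .$$
Since $\mathbb E|\xi|^2\le C\mu^2$, we conclude that
$$\sum_j\mathbb EG(b_j)=J+O(\delta^3\varepsilon),\qquad J:=\mu^{-1}\,\mathbb E\int_0^\infty G_0(\Phi_t(\xi))\,dt .\tag{26}$$

By (2),
$$\frac{d}{dt}\big(\Phi_t^TX\Phi_t\big)=-\|\Phi_t\|_\Sigma^2+\mathrm{Tr}\big(XG_0(\Phi_t)\big).$$
Integration gives $U(x)=\int_0^\infty\mathrm{Tr}(XG_0(\Phi_t(x)))\,dt$. Therefore $\mathrm{Tr}(XJ)=\Delta_{\rm jump}$. The same identity proves (7), because $|G_0(x)|\le C\min(|x|^3,|x|^2)$.

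### F. The Small Samples

Let $\mathcal H$ be the class of real functions $g$ with
$$|g(a)-g(b)|\le|a-b|\,(1+|a|^2+|b|^2)\quad\text{for all }a,b.$$

**Lemma 5 (Gaussian approximation).** *Let $\eta_j$ be finitely many independent centered vectors in $\mathbb R^d$ with $|\eta_j|\le K_0$. Suppose $W=\sum_j\eta_j$ has covariance $I$, and let $Z_0\sim\mathcal N(0,I)$. Then*
$$\sup_{g\in\mathcal H}|\mathbb Eg(W)-\mathbb Eg(Z_0)|\le C(d,K_0)\Big(\sum_j\mathbb E|\eta_j|^3+\max_j\mathbb E|\eta_j|\Big).$$

*Proof.* See Appendix E. ∎

By (17), each entry of $y\mapsto\delta^{-3}G(\delta y)$ belongs to $C\mathcal H$. Put $\eta_j=(a_j-\mathbb Ea_j)/\delta$. Then
$$|\eta_j|\le2,\qquad \mathbb E|\eta_j|\le C\delta,\qquad \sum_j\mathbb E|\eta_j|^3\le C\ell,\qquad \Big|L/\delta-\sum_j\eta_j\Big|\le C\ell .$$
Let $P_i$ be the covariance of $\sum_j\eta_j$. By (20), $\mathrm{Cov}(\xi')=\mu^2[R_o+O(\ell)]$, so
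$$P_{i+1}=BP_iB^T+\mu[R_o+O(\ell)].$$
By (2), $P=BPB^T+\mu R_o+O(\mu^2)$. Hence $P_i=P+O(\varepsilon)$.

The matrix $P$ may be singular. Since $P=\int_0^\infty e^{-Ht}R_oe^{-H^Tt}dt$, its range $\mathcal E$ is the smallest $H$-invariant subspace containing the range of $R_o$. Thus $\zeta$ and all the $\eta_j$ lie in $\mathcal E$ almost surely. If $\mathcal E=\{0\}$, then $L=Z=0$ and (27) below is trivial.

Otherwise, for small $\mu$ and large $i$, the eigenvalues of $P_i$ on $\mathcal E$ lie in a fixed interval $[c,C]$, and $P_i^{1/2}=P^{1/2}+O(\varepsilon)$. Apply Lemma 5 in $\mathcal E$ to the vectors $P_i^{-1/2}\eta_j$. For test functions in $C\mathcal H$, restoring the mean of $L/\delta$ and replacing $P_i^{1/2}Z_0$ by $P^{1/2}Z_0$ each cost $O(\varepsilon)$. Therefore
$$\mathbb EG(L)=\mathbb EG(\delta Z)+O(\delta^3\varepsilon).\tag{27}$$

### G. Final Expression

Combining (16) with (24)–(27) gives $\Gamma_i=\Gamma+O(\delta^3\varepsilon)$, where
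$$\Gamma=\mu R_o+\mathbb EG(\delta Z)+J=O(\mu).$$
We have $\mathrm{Tr}(X\,\mathbb EG(\delta Z))=\Delta_{\rm loc}$, $\mathrm{Tr}(XJ)=\Delta_{\rm jump}$ and $\delta^3\varepsilon\ge\mu^2$. Lemma 4 completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 3

Run $y_i=w_{{\rm cent},i}$ on the same data as the network, so that $y_i=T(y_{i-1})-\mu\zeta_i(y_{i-1})$. This is a one-agent instance of (1) with the same $f$ and $R$. Hence Lemma 1, (14) and (16) apply to it, with the same $B$ and $G$. By subtracting the two versions of (14), it suffices to prove
$$\mathbb EG(x_i)-\mathbb EG(y_i)=O(\mu^2).\tag{28}$$

Let $d_i=x_i-y_i$. Write $\mathbb E'$ for expectation given $\mathcal F_{i-1}$, and omit the index $i-1$. Assumption S gives
$$\mathbb E'|n_i-\zeta_i(y)|^2\le C(|d|^2+|e|^2).$$
By Lemma 2, $\|d_i\|_{L^2}=O(\mu)$. In view of (17), relation (28) follows once we show that $\mathbb E[h(y_i)|d_i|]=O(\mu^2)$.

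The function $\chi(y)=\sqrt{1+|y|^2}-1$ is convex and $1$-Lipschitz, and $h/3\le\chi\le h$. Put $\gamma_1=1-\mu\lambda_L/4$. For small $\mu$,
$$\mathbb E'|y_i|^2\le\gamma_1^2|y|^2+C\mu^2,$$
$$\mathbb E'|d_i|^2\le(\gamma|d|+C\mu|e|)^2+C\mu^2(|d|^2+|e|^2)\le(|d|+C\mu|e|)^2 .$$
Jensen's inequality and $\chi(\gamma_1y)\le\gamma_1\chi(y)$ give
$$\mathbb E'\chi(y_i)\le\gamma_1\chi(y)+C\mu^2,\qquad \mathbb E'|d_i|\le|d|+C\mu|e| .$$
Both $\chi$ and $|\cdot|$ are $1$-Lipschitz. The conditional covariance of $\chi(y_i)$ and $|d_i|$ is therefore at most
$$\big(\mathbb E'|y_i-\mathbb E'y_i|^2\;\mathbb E'|d_i-\mathbb E'd_i|^2\big)^{1/2}\le C\mu^2(1+|y|)(|d|+|e|),$$
whose expectation is $O(\mu^3)$. It follows that
$$\mathbb E[\chi(y_i)|d_i|]\le\gamma_1\,\mathbb E[\chi(y)|d|]+C\mu\,\mathbb E[\chi(y)|e|]+O(\mu^3).$$
Since $\chi(y)\le h(x)+|d|$, Lemmas 1 and 3 give $\mathbb E[\chi(y)|e|]=O(\mu^2)$. Hence $\mathbb E[\chi(y_i)|d_i|]=O(\mu^2)$, as required. ∎

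## APPENDIX E: PROOF OF LEMMA 5

In this appendix, constants depend only on $d$ and $K_0$. Let $\Theta$ be the supremum in the lemma, and put $\beta=\sum_j\mathbb E|\eta_j|^3$ and $\sigma=\max_j\mathbb E|\eta_j|$. Since $\mathbb E|W|^4\le C$, we have $\Theta\le C$.

Fix $g\in\mathcal H$, with $g(0)=0$ without loss of generality. For $t\in[0,1]$, let
$$c_t=\sqrt{1-t},\qquad g_t(x)=\mathbb Eg(x+\sqrt t\,Z_0),\qquad \Psi(t)=\mathbb Eg_t(c_tW).$$
Then $\Psi(0)=\mathbb Eg(W)$, $\Psi(1)=\mathbb Eg(Z_0)$, and $|\Psi(\tau)-\Psi(0)|\le C\sqrt\tau$. For $0<t<1$, the heat equation gives
$$2\Psi'(t)=\mathbb E\big[\mathrm{Tr}\,\nabla^2g_t(c_tW)-c_t^{-1}W^T\nabla g_t(c_tW)\big].$$

Let $W_j=W-\eta_j$, $\Omega_j=\mathrm{Cov}(\eta_j)$ and $M_j(b)=\mathbb E\nabla^2g_t(c_tW_j+b)$. Using $\sum_j\Omega_j=I$, independence and $\mathbb E\eta_j=0$, we get
$$2\Psi'(t)=\sum_j\Big\{\mathbb E\,\mathrm{Tr}\big(\Omega_jM_j(c_t\eta_j)\big)-\int_0^1\mathbb E\big[\eta_j^TM_j(uc_t\eta_j)\,\eta_j\big]\,du\Big\}.$$
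The two terms in braces cancel if $M_j$ is frozen at zero. Therefore
$$|\Psi'(t)|\le C\beta\,\max_j\sup_{|b|\le K_0}\big|\mathbb E\nabla^3g_t(c_tW_j+b)\big| .$$

By Gaussian integration by parts, each entry of $x\mapsto\nabla^3g_t(c_tx+b)$ has the form
$$t^{-3/2}\,\mathbb E\big[g(c_tx+b+\sqrt t\,Z_0)\,\mathrm{He}(Z_0)\big],$$
where $\mathrm{He}$ is a Hermite polynomial of degree three. This function belongs to $Ct^{-3/2}\mathcal H$. Replacing its argument $W_j$ by $W$ changes its expectation by at most $Ct^{-3/2}\sigma$, because $\eta_j$ is bounded and independent of $W_j$. Replacing $W$ by a standard Gaussian vector costs at most $Ct^{-3/2}\Theta$. Since $c_t^2+t=1$, the resulting expectation is an entry of $\nabla^3g_1(b)$, which is bounded by $C$. Hence
$$|\Psi'(t)|\le C\beta\,\big[1+t^{-3/2}(\Theta+\sigma)\big].$$

Integrate over $[\tau,1]$ and take the supremum over $g$. For some constant $C_1$ and all $\tau\in(0,1)$,
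$$\Theta\le C_1\big[\sqrt\tau+\beta+\beta\tau^{-1/2}(\Theta+\sigma)\big].$$
If $2C_1\beta<1$, choose $\sqrt\tau=2C_1\beta$ and move $\Theta/2$ to the left side. This gives $\Theta\le C(\beta+\sigma)$. If $2C_1\beta\ge1$, the same bound follows from $\Theta\le C$. ∎

## REFERENCES

[1] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part II: Performance analysis," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1312.7580.

[2] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part I: Transient analysis," *IEEE Trans. Inf. Theory*, vol. 61, 2015. arXiv:1312.7581.

[3] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, vol. 7, 2014.

[4] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[5] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, 2020.

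[6] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," *ACM SIGMETRICS*, 2024.

[7] Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri, "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[8] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922, 2026.

[9] X. Li and W. B. Wu, "Moment-accurate Gaussian mixtures for constant-step stochastic approximation," arXiv:2610.05595, 2026.

[10] M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan, and L. Zhu, "Heavy-tail phenomenon in decentralized SGD," arXiv:2205.06689, 2022.

[11] A. Armacki, H. Cai, and A. H. Sayed, "Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping," arXiv:2610.10527, 2026.

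[12] P. Imkeller and I. Pavlyukevich, "Metastable behaviour of small noise Lévy-driven diffusions," *ESAIM Probab. Stat.*, vol. 12, 2008.

[13] H. Lam, J. Blanchet, D. Burch, and M. Z. Bazant, "Corrections to the central limit theorem for heavy-tailed probability densities," arXiv:1103.4306, 2011.

[14] M. Raič, "A multivariate central limit theorem for Lipschitz and smooth test functions," arXiv:1812.08268, 2018.

[15] F. Götze, "On the rate of convergence in the multivariate CLT," *Ann. Probab.*, vol. 19, 1991.

[16] S. I. Resnick, *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer, 2007.
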